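# Optimal Pruning Ratios for Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subset selection on a large data set often begins by *pruning* it to a smaller core, which is then passed to an expensive solver. We determine how much of the optimal value a core can be guaranteed to contain when the utility function is non-negative and submodular and the constraint is a matroid. Let the data set have $n$ items, and let the rank $k$ satisfy $k=\omega(\log n)$ and $k=o(n)$. For algorithms that make polynomially many value queries and retain an $r+o(1)$ fraction of the items, the best guarantee is exactly $1/(2-r)$. For monotone functions it is exactly $1-(1-r)e^{-(1-r)}$. The case $r=0$ closes the gap between $1/2$ and $1-1/e$ for non-monotone pruning. A deterministic algorithm preserves $1/2-\varepsilon$ of the optimum with $O(k/\varepsilon)$ items over any matroid, whereas preserving $1/2+\varepsilon$ with $o(n)$ items takes $2^{\Omega(k)}$ queries, even under a cardinality constraint.

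## 1. Introduction

Data summarization, feature selection and the selection of training examples are commonly modeled as submodular maximization. The utility functions in these tasks are often non-monotone, because they penalize redundancy. When the candidate pool is very large, a standard remedy is to discard most of it in a preprocessing step (Wei et al. 2014, Zhou et al. 2017). This step need not find a good solution. It only has to avoid discarding all of them.

Kuhnle (2026) shows that this distinction matters. For monotone functions under a cardinality constraint, a small core can contain a $1-1/e$ fraction of the optimum and no more, as in optimization. For non-monotone functions, a small core can contain a $1/2-\varepsilon$ fraction, which is more than any polynomial-query optimization algorithm can guarantee (Oveis Gharan and Vondrák 2011). Hardness of optimization therefore does not carry over to pruning. To our knowledge, the only known limit on non-monotone pruning is the bound $1-1/e$ inherited from the monotone case. This leaves the following question:

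*What fraction of the optimal value can an efficient algorithm preserve if it may retain only a given fraction of the items?*

**Overview of Results.** We answer this question exactly for every retention rate $r\in[0,1)$. The table gives the ratios for $k=\omega(\log n)$ and $k=o(n)$, with uniform sampling as a baseline.

| Method and function class | Rate $r$ | $r=0$ | $r=1/2$ |
|---|---|---|---|
| Uniform sampling (known) | $r$ | $0$ | $0.5$ |
| Optimal pruning, non-monotone | $1/(2-r)$ | $1/2$ | $0.667$ |
| Optimal pruning, monotone | $1-(1-r)e^{-(1-r)}$ | $1-1/e$ (known) | $0.697$ |

Our algorithms work over every matroid, and our impossibility results already hold for a cardinality constraint. The main new ingredient is a hard instance with two hidden sets. One is small enough to be retained in full, but an algorithm must *identify* it before it can recognize the other.

We also show that the condition $k=\omega(\log n)$ is necessary. When $k=O(\log n)$, the ratio $1-1/e-\varepsilon$ is attainable without monotonicity.

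## 2. Related Works

The closest work is Kuhnle (2026), discussed above. Under a cardinality constraint, a small core containing $1/2-\varepsilon$ of the optimum is also implicit in the streaming algorithm of Alaluf et al. (2020). The matching streaming barrier of Feldman et al. (2020) relies on the single pass and does not apply to pruning. Two-stage submodular maximization (Balkanski et al. 2016) also reduces the ground set, but it does so for many functions at once and competes only with the best core of the same size.

For non-monotone optimization over a matroid, Buchbinder and Feldman (2024) achieve $0.401$. Oveis Gharan and Vondrák (2011) rule out ratios above $0.478$, and Feldman and Kuhnle (2026) rule out ratios above $8/17$. When the running time may depend arbitrarily on $k$, Rubinstein and Zhao (2022) achieve $0.539$ under a cardinality constraint. A recent preprint (arXiv:2612.42921) gives a fixed-parameter $(1-1/e-\varepsilon)$-approximation over matroid intersections. We include a fixed-parameter algorithm to show that our query bound is tight, and we claim no priority for its ratio.

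We use several known techniques. Disjoint greedy solutions were used to handle non-monotonicity by Gupta et al. (2010) and Feldman et al. (2017). Greedy selection with fractional steps is due to Badanidiyuru and Vondrák (2014). Hiding a random set from a value oracle follows Nemhauser and Wolsey (1978), Feige et al. (2011) and Vondrák (2013). Gadgets in which a few items cancel the value of many others appear in Oveis Gharan and Vondrák (2011).

## 3. Preliminaries

The ground set $V$ has $n$ items. We write $\mathbf 1_S$ for the indicator vector of $S$. The random set $S(p)$ contains each item of $S$ independently with probability $p$. Lemmas that are not quoted from the literature are proved in the Appendix.

### 3.1. Matroids

The constraint is a matroid $(V,\mathcal I)$ of rank $k$, given by an independence oracle. We delete items that lie in no independent set.

**Lemma 1.** *Let $X$ and $Y$ be bases.*

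*(a) (Greene 1973) For every $J\subseteq X\setminus Y$ there is $D\subseteq Y\setminus X$ such that $(X\setminus J)\cup D$ and $(Y\setminus D)\cup J$ are bases.*

*(b) (Brualdi 1969) There is a bijection $\pi:X\setminus Y\to Y\setminus X$ such that $Y-\pi(j)+j$ is a base for every $j\in X\setminus Y$.*

### 3.2. Submodular Functions

The utility function $f:2^V\to\mathbb R_{\ge0}$ is given by a value oracle and satisfies $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$. Its *multilinear extension* $F(x)$ is the expected value of $f$ on a set that contains each item $e$ independently with probability $x_e$. Each partial derivative $\partial_eF$ is non-increasing in every coordinate, and $F$ is convex in every direction $\mathbf 1_j-\mathbf 1_g$ (Calinescu et al. 2011).

**Lemma 2.** *(a) (Feige et al. 2011) For all sets $B,J$ and all $p\in[0,1]$,*
$$\mathbb E f(B\cup J(p))\ge(1-p)f(B)+pf(B\cup J).$$

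*(b) (Buchbinder et al. 2014) If a random set $B$ contains each item with probability at most $p$, then $\mathbb Ef(B\cup J)\ge(1-p)f(J)$ for every $J$.*

*(c) (Calinescu et al. 2011, Chekuri et al. 2010) Given a point $y$ of the base polytope, one can draw in polynomial time a base $Y$ in the support of $y$ such that $\mathbb Eh(Y)\ge H(y)$ for every submodular $h$ with multilinear extension $H$.*

**Lemma 3.** *Let $B_1,\dots,B_m$ be pairwise disjoint. For every set $O$, both $\sum_if(O\cup B_i)$ and $\sum_if(O\setminus B_i)$ are at least $(m-1)f(O)$.*

We verify our hard instances with the following standard criterion.

**Lemma 4.** *Partition $V$ into classes $U_1,\dots,U_d$. Suppose that $\Phi$ has a Lipschitz gradient on $\prod_i[0,|U_i|]$, and that $\partial_i\partial_j\Phi\le0$ almost everywhere for all $i,j$, including $i=j$. Then $S\mapsto\Phi(|S\cap U_1|,\dots,|S\cap U_d|)$ is submodular.*

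### 3.3. Cores and Pruning Ratio

For $P\subseteq V$, let $\mathrm{opt}(P)=\max\{f(S):S\subseteq P,\ S\in\mathcal I\}$, and let $\mathrm{OPT}=\mathrm{opt}(V)$.

**Definition 1 (Pruning Ratio).** A pruning algorithm outputs a *core* $P\subseteq V$. It has *ratio* $\alpha$ on a class of instances if $\mathbb E[\mathrm{opt}(P)]\ge\alpha\,\mathrm{OPT}$ on each of them. Bounds on $|P|$ and on the number of queries must hold on every run.

## 4. Pruning Ratios for a Non-monotone Submodular Function

Our main result is the following theorem. Its two directions are Theorems 2 and 3.

**Theorem 1.** *Fix $r\in[0,1)$, and let $k=\omega(\log n)$ and $k=o(n)$. Consider algorithms that make polynomially many queries and retain at most $(r+o(1))n$ items. As $n\to\infty$, the supremum of their ratios for non-negative submodular functions over matroids of rank $k$ is exactly $1/(2-r)$. The same holds for the cardinality constraint $|S|\le k$.*

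### 4.1. Lower Bound of $1/(2-r)$

Let $m$ be an integer parameter. We add $(m+1)k$ *dummy* items, which $f$ ignores. A set is declared independent if it has at most $k$ items and its real items are independent. This is again a matroid of rank $k$, the function $\mathrm{opt}$ is unchanged, and the optimum is now attained at a base. Dummy items are removed from the final output.

Let $u\in(0,1]$, let $U$ contain at least $k$ dummy items, and let $x$ be a vector that vanishes on $U$. The procedure $\mathrm{Greedy}(x,u,U)$ starts from $G=\emptyset$ and repeats the following step $k$ times: among the items $g\in U\setminus G$ with $G+g\in\mathcal I$, add one that maximizes $\partial_gF(x+u\mathbf 1_G)$. A run is *$\sigma$-accurate* if every choice is within an additive $\sigma$ of the maximum.

**Lemma 5.** *Let $G$ be the output of a $\sigma$-accurate run of $\mathrm{Greedy}(x,u,U)$. Let $J\subseteq U\setminus G$ and $D\subseteq E\subseteq G$, and suppose that $(G\setminus D)\cup J$ is a base. Then*
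$$u\sum_{j\in J}\partial_jF(x+u\mathbf 1_G)\le F(x+u\mathbf 1_E)-F(x)+k\sigma .$$

The next lemma combines a retained base $Y$ with the sampled part of an unknown base $X$. Its proof keeps an item of $X$ when it is sampled and gives up its place otherwise, as in the induction by which Tang and Yuan (2021) bound the loss from sampling. Here the vacated place is refilled by a swap rounding step (Chekuri et al. 2010).

**Lemma 6.** *Let $X$ and $Y$ be bases, let $R=V(r)$, and let $0\le x\le r\mathbf 1_X+(1-r)\mathbf 1_Y$. Then $\mathbb E[\mathrm{opt}(Y\cup R)]\ge F(x)$.*

**Algorithm 1.** Given $r\in[0,1)$ and $\varepsilon\in(0,1)$, set $u=1-r$ and $m=\lceil4/\varepsilon\rceil$.

1. For $i=1,\dots,m$, let $G_i=\mathrm{Greedy}\big(0,u,V\setminus(G_1\cup\dots\cup G_{i-1})\big)$. Let $Q=\bigcup_iG_i$.
2. Draw $R=V(r)$ independently of Step 1.
3. If $R$ has more than $rn+\sqrt{mrn}$ real items, return $P=Q$. Otherwise return $P=Q\cup R$.

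**Theorem 2.** *Algorithm 1 can be implemented in time polynomial in $n$ and $1/\varepsilon$, so that $|P|\le rn+\sqrt{mrn}+mk$ and*
$$\mathbb E[\mathrm{opt}(P)]\ge\Big(\frac1{2-r}-\varepsilon\Big)\mathrm{OPT}.$$
*For $r=0$ it is deterministic, makes $O(nk/\varepsilon)$ queries and retains $O(k/\varepsilon)$ items.*

*Proof:* The size bound is immediate. For $r=0$, the partial derivatives are ordinary marginal values, and we compute them exactly.

For $r>0$ we estimate them by sampling. Since $f(\emptyset)$ and all singleton values are at most $\mathrm{OPT}$, submodularity gives $0\le f\le n\,\mathrm{OPT}$. By Hoeffding's inequality and a union bound, $O(n^2k^2m^2\log(nm))$ samples per estimate make all runs $\sigma$-accurate for $\sigma=\mathrm{OPT}/(km)$, with probability at least $1-1/m$.

Fix such an outcome of Step 1, and put $\Lambda=\mathbb E_R[\mathrm{opt}(Q\cup R)]$. Let $O$ be an optimal base, and write $I=O\cap Q$ and $J=O\setminus Q$.

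Consider one round, with $G=G_i$. By Lemma 1(a), there is $D\subseteq G\setminus O$ such that $I\cup D$ and $(G\setminus D)\cup J$ are bases. Let $B=G(u)$ and $A=B\cap D$, and define
$$d=\mathbb E[f(B\cup J)-f(B)].$$

We bound $\Lambda$ in two ways. First, apply Lemma 6 with $X=O$ and $Y=I\cup D\subseteq Q$, and then Lemma 2(a):
$$\Lambda\ge F(\mathbf 1_I+u\mathbf 1_D+r\mathbf 1_J)\ge u\,\mathbb Ef(I\cup A)+r\,\mathbb Ef(O\cup A).\tag{1}$$
Second, apply the same two lemmas with $X=(G\setminus D)\cup J$ and $Y=G$:
$$\Lambda\ge F(u\mathbf 1_G+r\mathbf 1_J)\ge u\,\mathbb Ef(B)+r\,\mathbb Ef(B\cup J)=\mathbb Ef(B\cup J)-ud.\tag{2}$$

Let $E=D\cup(G\cap O)$. The sets $I\cup A$ and $B\cup J$ have union $O\cup B$ and intersection $B\cap E$. Hence
$$\mathbb Ef(I\cup A)+\mathbb Ef(B\cup J)\ge\mathbb Ef(O\cup B)+F(u\mathbf 1_E).\tag{3}$$
The items of $J$ are available in every round and are never chosen. Submodularity, Lemma 5 and $F(0)\ge0$ therefore give
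$$ud\le u\sum_{j\in J}\partial_jF(u\mathbf 1_G)\le F(u\mathbf 1_E)+k\sigma.\tag{4}$$

Adding $u$ times (2) to (1), and then using (3) and (4), we obtain
$$(1+u)\Lambda\ge r\,\mathbb Ef(O\cup A)+u\,\mathbb Ef(O\cup B)-k\sigma.\tag{5}$$

In round $i$, both $A$ and $B$ are subsets of $G_i$, and the sets $G_i$ are pairwise disjoint. Averaging (5) over the rounds and applying Lemma 3 yields $(2-r)\Lambda\ge(1-2/m)\mathrm{OPT}$.

Finally, by Chebyshev's inequality, Step 3 discards $R$ with probability at most $1/m$. The ratio is thus at least
$$\frac{(1-1/m)(1-2/m)}{2-r}-\frac1m\ge\frac1{2-r}-\frac4m.\qquad\Box$$

*Remark:* The first $k'$ choices of each round form a greedy run for the matroid truncated to rank $k'$. The same core therefore has the same guarantee under every additional budget $|S|\le k'$.

### 4.2. Upper Bound of $1/(2-r)$

**Theorem 3.** *For every $\varepsilon>0$ there are $c,K>0$ such that the following holds for all $r\in[0,1]$, $k\ge K$ and $n\ge Kk$. For every randomized algorithm that makes at most $e^{ck}$ value queries and retains at most $rn$ items, there is a non-negative submodular $f$ such that, under the constraint $|S|\le k$,*
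$$\mathbb E[\mathrm{opt}(P)]\le\Big(\frac1{2-r}+\varepsilon\Big)\mathrm{OPT}.$$
*The algorithm may query sets of any size.*

**Construction.** Choose $\eta\le\min\{1/50,\varepsilon/8\}$ with $1/\eta$ an integer, and let $\delta=\eta^4$. Assume that $k$ is large and that $n\ge2k/\delta^2$.

Split $V$ into a small part $V_1$ of size $a=\lfloor\eta^2k\rfloor/\eta\le\eta k$ and a large part $V_2$. Let $b=k-a$. The hidden sets are $C\subseteq V_1$ with $|C|=\eta a$ and $J\subseteq V_2$ with $|J|=b$. For a set $S$, write
$$s=\frac{|S\cap V_1|}{a},\qquad v=s-\frac{|S\cap C|}{|C|},\qquad w=\frac{|S\cap V_2|}{b},\qquad z=\frac{|S\cap J|}{b}.$$

On feasible sets, our function will be close to
$$(1-r)s+w(1-s)+zv=(1-r)s+(w-z)(1-s)+z\Big(1-\frac{|S\cap C|}{|C|}\Big).$$
An ordinary item of $V_2$ loses its value as $V_1$ is selected. An item of $J$ loses its value only as $C$ is selected. Thus $(V_1\setminus C)\cup J$ collects the value of both parts.

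A typical query contains almost equal fractions of $V_1$ and of $C$, so the two kinds of items in $V_2$ look almost alike. We now make them look exactly alike, with constants that do not depend on $n/k$.

Let $\mu$ be the odd, continuously differentiable function given for $t\ge0$ by
$$\mu(t)=\begin{cases}t,&0\le t\le1,\\ t-(t-1)^2/2,&1\le t\le2,\\ 3/2,&t\ge2.\end{cases}$$
Define
$$T=\delta^2(1+w),\qquad M=T\mu(z/T),\qquad q(v)=\delta\big(2-\mu(v/\delta)\big).$$
These quantities satisfy
$$0\le M\le\min\{z,\tfrac32T\},\qquad0\le q\le4\delta,\qquad-1\le q'\le0,\qquad|q''|\le1/\delta,\tag{6}$$
where the last bound holds wherever $q''$ exists. Finally, set
$$f_0(S)=(1-r)s+w(1-s)+\eta(1+w)(1-s^2)+\eta(1+w)^{3/4},$$
$$f_{C,J}(S)=f_0(S)+z(v-2\delta)+Mq(v).$$

The function $f_0$ does not depend on $C$ or $J$. If $z\le T$ then $M=z$, and if $|v|\le\delta$ then $q(v)=2\delta-v$. Hence
$$|v|\le\delta\ \text{ and }\ z\le T\quad\Longrightarrow\quad f_{C,J}(S)=f_0(S).\tag{7}$$

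**Lemma 7.** *The functions $f_0$ and $f_{C,J}$ are non-negative and submodular.*

*Proof of Theorem 3:* We first bound the optimum. The set $(V_1\setminus C)\cup J$ is feasible and has $s=v=1-\eta$ and $w=z=1$. Therefore
$$\mathrm{OPT}\ge(1-r)(1-\eta)+\eta+2^{3/4}\eta+(1-\eta-2\delta)\ge2-r.\tag{8}$$

Next, consider a core $P$ with $|P\cap J|\le(r+2\eta)b$. Every feasible $S\subseteq P$ has $z\le r+2\eta$ and $w\le k/b\le1+2\eta$. By (6) and $v\le s$, we have $z(v-2\delta)+Mq(v)\le zs+2\delta$. It follows that
$$f_{C,J}(S)\le s(1-r+z)+(1-s)w+2\eta(1+w)+2\delta\le1+7\eta.\tag{9}$$

It remains to show that the algorithm almost always returns such a core. Draw $C$ and $J$ independently and uniformly at random. Fix the random bits of the algorithm and run it on $f_0$. Its queries and its output $P_0$ are then independent of $(C,J)$.

For a fixed query $S$, we have $\mathbb Ev=0$ and $\mathbb Ez=wb/|V_2|\le\delta^2w$. By Hoeffding's inequality for sampling without replacement, the premise of (7) fails with probability at most
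$$2e^{-2\delta^2|C|}+e^{-2\delta^4b}.$$
Similarly, $\mathbb E|P_0\cap J|/b\le rn/(n-a)\le r+\eta$. Hence $|P_0\cap J|>(r+2\eta)b$ with probability at most $e^{-2\eta^2b}$.

Both $|C|$ and $b$ are at least $\eta^2k/2$. For small enough $c$ and large enough $K$, depending only on $\eta$, the union of these events over all $e^{ck}$ queries has probability at most $\eta$.

Outside this union, the run on $f_{C,J}$ receives the same answers as the run on $f_0$. It returns $P_0$, and (9) applies. Together with (8), this bounds the expectation of $\mathrm{opt}(P)/\mathrm{OPT}$, over $(C,J)$ and the random bits, by
$$\frac{1+7\eta}{2-r}+\eta\le\frac1{2-r}+\varepsilon .$$
The same bound therefore holds for some fixed pair $(C,J)$. $\Box$

When $k=\omega(\log n)$, the quantity $e^{ck}$ exceeds every polynomial in $n$. When $k=o(n)$, Algorithm 1 retains at most $(r+o(1))n$ items. Since the constants in Theorem 3 do not depend on $r$, Theorem 1 follows.

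## 5. Two Cases with a Larger Ratio

### 5.1. Monotone Functions

Let $\beta(r)=1-(1-r)e^{-(1-r)}$. On $[0,1]$ we have $\beta'(r)=re^{r-1}\in[0,1]$. The next theorem extends the tight ratio $\beta(0)=1-1/e$ of Kuhnle (2026) to all retention rates.

**Theorem 4.** *Let $r\in[0,1)$ and $\varepsilon\in(0,1)$, and consider monotone non-negative submodular functions.*

*(a) Over any matroid, a polynomial-time algorithm achieves ratio $\beta(r)-\varepsilon$ while retaining at most $rn+\sqrt{mrn}+k$ items, where $m=\lceil4/\varepsilon\rceil$.*

*(b) There are $c,K>0$, depending only on $\varepsilon$, such that the following holds for $k\ge K$ and $n\ge Kk$. Under the constraint $|S|\le k$, every algorithm that makes at most $(n/k)^{ck}$ queries and retains at most $rn$ items has ratio at most $\beta(r)+\varepsilon$.*

*Proof:* (a) Let $u=1-r$. Continuous greedy, stopped at time $u$, finds a point $y$ of the base polytope with $\mathbb EF(uy)\ge(1-e^{-u}-\varepsilon/2)\mathrm{OPT}$ (Calinescu et al. 2011, Feldman et al. 2011). Apply Lemma 2(c) to the submodular function $S\mapsto F(u\mathbf 1_S)$. This gives a base $Y$ with $\mathbb EF(u\mathbf 1_Y)\ge\mathbb EF(uy)$.

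Run Steps 2 and 3 of Algorithm 1 with $Q=Y$. For an optimal base $O$, Lemma 6, monotonicity and Lemma 2(a) give
$$\mathbb E_R[\mathrm{opt}(Y\cup R)]\ge F(r\mathbf 1_O+u\mathbf 1_Y)\ge\mathbb Ef\big(Y(u)\cup O(r)\big)\ge uF(u\mathbf 1_Y)+r\,\mathrm{OPT}.$$
The expectation of the right side is at least $(\beta(r)-\varepsilon/2)\mathrm{OPT}$, and Step 3 loses at most $\mathrm{OPT}/m$.

(b) We use an instance of the type introduced by Nemhauser and Wolsey (1978). Let $\eta=\varepsilon/5$, and let $J$ be a uniformly random set of $k$ items. Write $z=|S\cap J|/k$ and $y=|S\setminus J|/k$. Let $\varphi(z)=e^{-z}$ for $z\le\eta$, and $\varphi(z)=e^{-\eta}(1+\eta-z)$ otherwise. Define
$$f_J(S)=\min\{1-\eta,\ 1-e^{-y}\varphi(z)\}.$$

The function $\varphi$ is convex and decreasing, and $e^{-\eta}(1-z)\le\varphi(z)\le e^{-z}$. By Lemma 4, $1-e^{-y}\varphi(z)$ is submodular. It is also monotone, and truncation preserves these two properties together. We have $\mathrm{OPT}=f_J(J)=1-\eta$.

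If $|S|\ge k\ln(1/\eta)$ or $z\le\eta$, then $f_J(S)=\min\{1-\eta,1-e^{-|S|/k}\}$, which does not depend on $J$. For a fixed $S$ with $|S|<k\ln(1/\eta)$, a union bound gives
$$\Pr[z>\eta]\le2^k(|S|/n)^{\eta k}\le(k/n)^{\eta k/2}$$
once $K$ is large. Take $c=\eta/4$. As in the proof of Theorem 3, the output satisfies $|P\cap J|\le(r+\eta)k$ with probability at least $1-\eta$.

In that case, every feasible $S\subseteq P$ has $y\le1-z$ and $z\le r+\eta$. Hence $f_J(S)\le\beta(z)+\eta\le\beta(r)+2\eta$. The ratio is at most $(\beta(r)+2\eta)/(1-\eta)+\eta\le\beta(r)+\varepsilon$. $\Box$

### 5.2. Matroids of Small Rank

For $r=0$, the exponent in Theorem 3 is optimal up to a constant factor. We need one more lemma.

**Lemma 8.** *For every $m\ge2$, a deterministic procedure with $2^{O(mk)}n$ queries finds a set $Q$ of at most $mk$ items such that $\mathrm{opt}(Q)\ge(1-1/e-2/m)f(J)$ for every $J\in\mathcal I$ disjoint from $Q$.*

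**Theorem 5.** *For every non-negative submodular function and every matroid of rank $k$, a deterministic algorithm with $2^{O(k/\varepsilon^2)}n$ queries finds an independent set of value at least $(1-1/e-\varepsilon)\mathrm{OPT}$.*

*Proof:* Let $m=\lceil3/\varepsilon\rceil$. We explore a tree with $m$ levels whose nodes are pairs $(I,N)$ with $I\subseteq N$ and $I\in\mathcal I$. The root is $(\emptyset,\emptyset)$.

At a node $(I,N)$, apply Lemma 8 to the ground set $V\setminus N$, the function $S\mapsto f(I\cup S)$, and the matroid obtained by contracting $I$. Let $Q$ be the result. For every $S\subseteq Q$ with $I\cup S\in\mathcal I$, record the candidate $I\cup S$. If the node is not on the last level, also create the child $(I\cup S,N\cup Q)$. The tree has at most $2^{m^2k}$ nodes, and we return the best candidate.

Let $O$ be optimal, and follow the path on which $I=O\cap N$. The sets $Q_1,\dots,Q_m$ computed along this path are disjoint. By Lemma 3, some $t$ satisfies $f(O\setminus Q_t)\ge(1-1/m)\mathrm{OPT}$.

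At that node, apply Lemma 8 with $J=O\setminus(N\cup Q_t)$. Since $I\cup J=O\setminus Q_t$, some candidate has value at least $(1-1/e-2/m)(1-1/m)\mathrm{OPT}\ge(1-1/e-\varepsilon)\mathrm{OPT}$. $\Box$

Theorems 1, 4(b) and 5 locate the transition between the two ratios.

**Corollary 1.** *Let $k\to\infty$ with $k\le\sqrt n$. For non-negative submodular functions, the supremum of the ratios achievable with polynomially many queries and $o(n)$ retained items is $1-1/e$ if $k=O(\log n)$, and $1/2$ if $k=\omega(\log n)$.*

## References

A $(1-1/e-\varepsilon)$ FPT approximation for submodular maximization over matroid intersections, and applications. Preprint, arXiv:2612.42921.

Alaluf, N., A. Ene, M. Feldman, H. L. Nguyen, A. Suh. 2020. Optimal streaming algorithms for submodular maximization with cardinality constraints. *ICALP*.

Badanidiyuru, A., J. Vondrák. 2014. Fast algorithms for maximizing submodular functions. *SODA*.

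Balkanski, E., B. Mirzasoleiman, A. Krause, Y. Singer. 2016. Learning sparse combinatorial representations via two-stage submodular maximization. *ICML*.

Brualdi, R. A. 1969. Comments on bases in dependence structures. *Bull. Austral. Math. Soc.* 1.

Buchbinder, N., M. Feldman. 2024. Constrained submodular maximization via new bounds for DR-submodular functions. *STOC*.

Buchbinder, N., M. Feldman, J. Naor, R. Schwartz. 2014. Submodular maximization with cardinality constraints. *SODA*.

Calinescu, G., C. Chekuri, M. Pál, J. Vondrák. 2011. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.* 40.

Chekuri, C., J. Vondrák, R. Zenklusen. 2010. Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*.

Feige, U., V. Mirrokni, J. Vondrák. 2011. Maximizing non-monotone submodular functions. *SIAM J. Comput.* 40.

Feldman, M., C. Harshaw, A. Karbasi. 2017. Greed is good: Near-optimal submodular maximization via greedy optimization. *COLT*.

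Feldman, M., A. Kuhnle. 2026. Stronger hardness for submodular maximization subject to a matroid constraint. arXiv:2610.07387.

Feldman, M., J. Naor, R. Schwartz. 2011. A unified continuous greedy algorithm for submodular maximization. *FOCS*.

Feldman, M., A. Norouzi-Fard, O. Svensson, R. Zenklusen. 2020. The one-way communication complexity of submodular maximization with applications to streaming and robustness. *STOC*.

Greene, C. 1973. A multiple exchange property for bases. *Proc. Amer. Math. Soc.* 39.

Gupta, A., A. Roth, G. Schoenebeck, K. Talwar. 2010. Constrained non-monotone submodular maximization: Offline and secretary algorithms. *WINE*.

Kuhnle, A. 2026. Submodular ground-set pruning: Monotone tightness and a non-monotone separation. arXiv:2605.04428.

Nemhauser, G. L., L. A. Wolsey. 1978. Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.* 3.

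Oveis Gharan, S., J. Vondrák. 2011. Submodular maximization by simulated annealing. *SODA*.

Rubinstein, A., J. Zhao. 2022. Maximizing non-monotone submodular functions over small subsets: Beyond 1/2-approximation. *ICALP*.

Tang, S., J. Yuan. 2021. Optimal sampling gaps for adaptive submodular maximization. arXiv:2104.01750.

Vondrák, J. 2013. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.* 42.

Wei, K., R. Iyer, J. Bilmes. 2014. Fast multi-stage submodular maximization. *ICML*.

Zhou, T., H. Ouyang, J. Bilmes, Y. Chang, C. Guestrin. 2017. Scaling submodular maximization via pruned submodularity graphs. *AISTATS*.

## Appendix

### Proof of Lemma 3

*Proof:* Let $h(S)$ be either $f(O\cup S)$ or $f(O\setminus S)$. In both cases $h$ is non-negative and submodular, and $h(\emptyset)=f(O)$. Applying submodularity $m-1$ times gives
$$\sum_ih(B_i)\ge h\Big(\bigcup_iB_i\Big)+(m-1)h(\emptyset)\ge(m-1)f(O).\qquad\Box$$

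### Proof of Lemma 4

*Proof:* Each $\partial_i\Phi$ is Lipschitz, so it is non-increasing along almost every axis-parallel line. By continuity, it is non-increasing along all of them. The marginal value of an item of $U_i$ is the integral of $\partial_i\Phi$ over a unit segment starting at the current vector of counts. It therefore cannot increase as the set grows. $\Box$

### Proof of Lemma 5

*Proof:* For $g\in G$, let $G_g$ be the set of items chosen before $g$, and let $\gamma(g)=\partial_gF(x+u\mathbf 1_{G_g})$. A dummy item is a candidate at every step, so $\gamma(g)+\sigma\ge0$.

Lemma 1(b) gives a bijection $\pi:J\to D$ such that $G-\pi(j)+j$ is a base for every $j\in J$. Thus $j$ was a candidate when $\pi(j)$ was chosen, and
$$\partial_jF(x+u\mathbf 1_G)\le\partial_jF(x+u\mathbf 1_{G_{\pi(j)}})\le\gamma(\pi(j))+\sigma.$$
Summing over $J$ and adding the non-negative terms for $E\setminus D$ gives
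$$\sum_{j\in J}\partial_jF(x+u\mathbf 1_G)\le\sum_{g\in E}\gamma(g)+k\sigma.$$
Adding the items of $E$ in the order in which they were chosen, we also have
$$F(x+u\mathbf 1_E)-F(x)=u\sum_{g\in E}\partial_gF(x+u\mathbf 1_{E\cap G_g})\ge u\sum_{g\in E}\gamma(g).$$
The lemma follows because $u\le1$. $\Box$

### Proof of Lemma 6

*Proof:* Let $y=r\mathbf 1_X+(1-r)\mathbf 1_Y$, and write $x=\lambda\circ y$ as a coordinatewise product with $\lambda\in[0,1]^V$. The function $h(S)=F(\lambda\circ\mathbf 1_S)$ is submodular, and its multilinear extension $H$ satisfies $H(y)=F(x)$. For an independent set $Z$, the value $h(Z)$ is an average of $f$ over subsets of $Z$, so $h(Z)\le\mathrm{opt}(Z)$.

It therefore suffices to find a base $Z\subseteq Y\cup R$, determined by $R\cap(X\setminus Y)$, with $\mathbb Eh(Z)\ge H(y)$. We use induction on $|X\setminus Y|$. If $X=Y$, take $Z=Y$.

Otherwise, pick $j\in X\setminus Y$. By Lemma 1(a), there is $g\in Y\setminus X$ such that $X-j+g$ and $Y-g+j$ are bases.

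- If $j\in R$, continue with the pair $(X,\ Y-g+j)$. The point $y$ moves by $(1-r)(\mathbf 1_j-\mathbf 1_g)$.
- If $j\notin R$, continue with the pair $(X-j+g,\ Y)$. The point $y$ moves by $-r(\mathbf 1_j-\mathbf 1_g)$.

In both cases, the new second base lies in $Y\cup R$. The new difference set is $(X\setminus Y)-j$, whose items are sampled independently of $j$. The inductive hypothesis gives $\mathbb Eh(Z)\ge\mathbb EH(y')$, where $y'$ is the new point. Since $\mathbb Ey'=y$ and $H$ is convex in the direction $\mathbf 1_j-\mathbf 1_g$, we have $\mathbb EH(y')\ge H(y)$. $\Box$

### Proof of Lemma 7

*Proof:* Clearly $f_0\ge0$. Since $w\ge z$, we have $w(1-s)+zv\ge z(1-|S\cap C|/|C|)\ge0$. Hence $f_{C,J}\ge\eta-2\delta>0$.

For submodularity, we apply Lemma 4 to the classes $V_1\setminus C$, $C$, $V_2\setminus J$ and $J$. Regard the formula for $f_{C,J}$ as a function $\Phi(s,v,w,z)$. It has a Lipschitz gradient on the relevant domain and is smooth outside finitely many hyperplanes. Up to positive constant factors, the derivatives with respect to the four class counts are
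$$\mathsf D_i=\partial_s+\alpha_i\partial_v\quad(i=1,2),\qquad\mathsf D_j=\partial_w+\chi_j\partial_z\quad(j=3,4),$$
where $\alpha_1=1$, $\alpha_2=1-1/\eta$, $\chi_3=0$ and $\chi_4=1$.

Put $t=z/T$. For $i,j\in\{3,4\}$, direct differentiation gives
$$\mathsf D_jM=\chi_j\mu'(t)+\delta^2\big(\mu(t)-t\mu'(t)\big),\qquad\mathsf D_i\mathsf D_jM=\frac{\mu''(t)}{T}(\chi_i-\delta^2t)(\chi_j-\delta^2t).\tag{10}$$
On each of the three pieces of $\mu$, we have $0\le\mu(t)-t\mu'(t)\le\frac32(1-\mu'(t))$. Therefore
$$0\le\mathsf D_3M\le\tfrac32\delta^2,\qquad0\le\mathsf D_4M\le1.\tag{11}$$

*Case 1: $i,j\in\{1,2\}$.* By (6), $|\alpha_i|\le1/\eta$ and $\delta=\eta^4$,
$$\mathsf D_i\mathsf D_j\Phi=-2\eta(1+w)+\alpha_i\alpha_jMq''(v)\le(1+w)\Big(-2\eta+\frac{3\delta}{2\eta^2}\Big)\le0.$$

*Case 2: $i\in\{1,2\}$ and $j\in\{3,4\}$.* Here
$$\mathsf D_i\mathsf D_j\Phi=-1-2\eta s+\alpha_i\big[\chi_j+q'(v)\,\mathsf D_jM\big].$$
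By (6) and (11), the bracket lies in $[0,1]$ for $j=4$ and in $[-\frac32\delta^2,0]$ for $j=3$. Since $-1/\eta\le\alpha_i\le1$, the last term is at most $\max\{1,3\delta^2/(2\eta)\}=1$. The expression is therefore non-positive.

*Case 3: $i,j\in\{3,4\}$.* Here
$$\mathsf D_i\mathsf D_j\Phi=-\tfrac3{16}\eta(1+w)^{-5/4}+q(v)\,\mathsf D_i\mathsf D_jM.$$
By (10), the second term can be positive only if $i\ne j$ and $1<t<2$. In that case $\mathsf D_3\mathsf D_4M\le\delta^2t/T\le2/(1+w)$. Moreover, $T<z\le1$, so $(1+w)^{1/4}\le\delta^{-1/2}$. Consequently,
$$q(v)\,\mathsf D_3\mathsf D_4M\le\frac{8\delta}{1+w}\le8\eta^2(1+w)^{-5/4}\le\tfrac3{16}\eta(1+w)^{-5/4},$$
where the last step uses $\eta\le1/50$.

Thus $f_{C,J}$ is submodular. In each of the three cases, the contribution of $f_0$ alone is non-positive, so $f_0$ is submodular as well. $\Box$
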